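\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Phigh}{\Pi^{\mathrm{hi}}}
\newcommand{\Pmid}{\Pi^{\mathrm{mid}}}
\newcommand{\Plow}{\Pi^{\mathrm{lo}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\irr}{irr}
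\DeclareMathOperator{\spr}{spr}

\title{Private Gaussian Mixtures for Arbitrary Bounded Embeddings\\ and the Optimal Wasserstein Factor $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A practical way to release private synthetic embeddings is to cluster the data and fit a Gaussian to each cluster. The existing analysis of this method assumes that the data come from a well-separated Gaussian mixture. We show that, with a new clustering step, boundedness is the only assumption needed. Given samples from any distribution $P$ on the unit ball of $\R^d$, our $\eps$-differentially private algorithm outputs a Gaussian mixture $\widehat P$ such that, with probability $0.9$,
\[
W_2(P,\widehat P)\le(\sqrt2+\alpha)\,W_2(P,Q)+\alpha\spr(Q)+\tau
\]
for every mixture $Q$ of $k$ Gaussians. Here $\spr(Q)$ is the root-mean-square radius of the components of $Q$. For each fixed $\alpha>0$, the sample size, running time and number of output components are at most $(2d/\tau)^{O(\log^7(2k))}\poly(1/\eps)$. No algorithm using $2^{o(d)}$ samples can replace $\sqrt2$ by a smaller constant, even without privacy.

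The main tool is a regularity lemma for covariances. We privately find clusters whose means and covariances, on average and in trace norm, are almost unchanged by \emph{any} further split into $k$ parts. It also gives guarantees for downstream losses and for maximum likelihood on arbitrary bounded data.
\end{abstract}

\section{Introduction}

Synthetic data generated with differential privacy (DP)~\cite{DMNS06} can be inspected, shared and trained on repeatedly at no further privacy cost. Zhou, Zhou, Mirrokni, Epasto and Cohen-Addad~\cite{ZZMEC25} proposed a simple generator: embed the records in $\R^d$, cluster them privately, fit a Gaussian to each cluster, and sample from the resulting Gaussian mixture model (GMM). Classifiers trained on these samples were competitive with the best private training methods.

Their analysis bounds the Wasserstein error when the embeddings follow a GMM exactly. It needs the means to be $\Omega(\sigma\sqrt{d/w_{\min}})$ apart, where $\sigma^2$ bounds the component variances and $w_{\min}$ is the smallest weight. They observe that the method performs well regardless of this condition. Weakening the separation would only partly close this gap, since real embeddings do not follow any GMM exactly. We therefore ask a broader question.
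\begin{quote}
\emph{On arbitrary data, can one privately find clusters whose fitted Gaussians compete with the best Gaussian mixture? Could any other kind of generator do better?}
\end{quote}
For bounded data and up to small additive terms, we answer both parts. Clustering followed by moment matching comes within a factor $\sqrt2$ of the best mixture, and no generator learned from subexponentially many samples guarantees a better factor.

\subsection{Problem Definition}

We receive i.i.d.\ samples from an unknown distribution $P$ on the unit ball $\Ball\subset\R^d$, such as a distribution of normalized or clipped embeddings. We must output a distribution $\widehat P$ that is close to $P$ in the $2$-Wasserstein distance $W_2$. The expectation of every $\lambda$-Lipschitz loss is then preserved up to $\lambda W_2(P,\widehat P)$. Privacy is required for all inputs.

\paragraph{Benchmark.}
Small absolute error requires exponentially many samples in general, so we compare with the best $k$-GMM $Q=\sum_{i\le k}w_i\calN(\mu_i,\Sigma_i)$. Its weights and means are unrestricted, and its covariances may be singular. Its \emph{spread} is
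\[
\spr(Q)=\Big(\sum_i w_i\Tr\Sigma_i\Big)^{1/2}.
\]
Replacing each component by its mean costs at most $\spr(Q)$. Hence $k$-means alone already achieves error $O(W_2(P,Q)+\spr(Q))$, and the purpose of fitting covariances is to remove the second term.

\paragraph{Covariance models.}
A \emph{covariance model} $\calA$ is the set of all $d\times d$ matrices, of the diagonal ones, or of the multiples of $I$. Let $\pi$ be the orthogonal projection onto $\calA$ in the Frobenius inner product. The \emph{moment-matched Gaussian} of a distribution $D$ with mean $\mu$ and covariance $\Sigma$ is $G[D]=\calN(\mu,\pi(\Sigma))$. The benchmark and the output use the same model. The diagonal model is the one that worked best in~\cite{ZZMEC25}.

\paragraph{Clusterings and regularity.}
A \emph{clustering} is a randomized map $c$ from $\Ball$ to a finite set. For $X\sim P$, we write $p_c$ for the probability of cluster $c$ and $P_c$ for the law of $X$ in that cluster. Let $\bar x=(1,x)$. A \emph{unit quadratic} is a function $q(x)=\bar x^\top A\bar x$, where $A$ is symmetric with operator norm at most $1$. The \emph{irregularity} of a distribution $D$ is
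\[
\irr_k(D)=\sup_{\text{unit quadratics }q_1,\dots,q_k}\ \E_{X\sim D}\max_{i\le k}\big|q_i(X)-\E_Dq_i\big|.
\]
It bounds the average change, in trace norm, of the moment matrix $\E\bar X\bar X^\top$ when $D$ is split into $k$ parts in any way (Lemma~\ref{lem:refine}).

\subsection{Our Contributions}

Our main result is an oracle inequality for clustering followed by moment matching.

\begin{theorem}[Informal Agnostic Generation; see Theorem~\ref{thm:main}]\label{thm:inf-main}
Fix $\alpha\in(0,1)$. There is an $\eps$-DP algorithm with sample size and running time $(2d/\tau)^{O_\alpha(\log^7(2k))}\poly(1/\eps)$ that clusters the data and fits one Gaussian to each cluster. For every $P$ on $\Ball$, with probability $0.9$, the resulting mixture satisfies
\[
W_2(P,\widehat P)\le\inf_{k\text{-GMMs }Q}\Big\{(\sqrt2+\alpha)\,W_2(P,Q)+\alpha\spr(Q)\Big\}+\tau .
\]
\end{theorem}

Taking $\tau=\alpha$ gives error at most $\sqrt2\,\mathsf{OPT}+4\alpha$, where $\mathsf{OPT}$ is the distance from $P$ to the set of $k$-GMMs. The time is polynomial for fixed $k$ and quasi-polynomial in general. The number of clusters can be as large, and the dependence on $1/\alpha$ is doubly exponential. The factor $\sqrt2$ is the best possible.

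\begin{theorem}[Informal Optimality; see Theorem~\ref{thm:lower}]
Fix $a<\sqrt2$ and sufficiently small constants $\alpha,\tau>0$. Any algorithm with the guarantee of Theorem~\ref{thm:inf-main}, but with $a$ in place of $\sqrt2+\alpha$, needs $2^{\Omega(d)}$ samples. This holds for every $k$ and every covariance model, without privacy, and for outputs of any form.
\end{theorem}

The optimal assignment of points to components need not be identifiable, and we do not try to recover it. We find one clustering that, as far as two moments can tell, already refines \emph{every} assignment to $k$ components.

\begin{theorem}[Informal Regular Clustering; see Theorem~\ref{thm:regular}]\label{thm:inf-reg}
There is an $\eps$-DP algorithm with sample size and running time $(2d)^{O(\alpha^{-6}\log^7(2k))}\poly(1/\eps)$ that, for every $P$ on $\Ball$, outputs a clustering with $\E\sum_cp_c\irr_k(P_c)\le\alpha$.
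\end{theorem}

Regularity has two more consequences, neither of which loses a multiplicative factor.

\begin{theorem}[Informal Downstream Training \& Likelihood; see Theorem~\ref{thm:down}]\label{thm:inf-down}
With the resources of Theorem~\ref{thm:inf-reg}, an $\eps$-DP algorithm outputs a full-covariance GMM with the following properties, for every $P$ on $\Ball$, with probability $0.9$.
\begin{enumerate}[(i)]
\item It preserves up to $\alpha$ the expectation of every loss $F(q_1(x),\dots,q_k(x))$, where the $q_i$ are unit quadratics and $F$ is $1$-Lipschitz in $\ell_\infty$.
\item After post-processing, its log-likelihood per dimension is at least that of every $k$-GMM with means in $\Ball$ and covariances $\succeq(\nu/d)I$, minus $\alpha/\nu+O(\alpha^{-6}\log^7(2k)\log(2d)/d)$.
\end{enumerate}
\end{theorem}

Up to scaling, part (i) covers Lipschitz losses of width-$k$ two-layer networks with bounded neurons and $\ell_1$-bounded output weights. It also covers the squared distance to the nearest of $k$ affine subspaces of any dimension that meet $\Ball$. For $\alpha<1/4$ and $\log^4d\le k\le d$, part (i) requires $d^{\Omega(\log k)}$ samples (Theorem~\ref{thm:lower-down}), so a quasi-polynomial cost is necessary there.

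\subsection{Related Works}

\paragraph{Gaussian mixture models.}
Cluster-then-learn algorithms go back to Dasgupta~\cite{Das99} and assume separation. Moitra and Valiant~\cite{MV10} removed separation for fixed $k$. Chen and Kalavasis~\cite{CK26}, improving on~\cite{CKS24}, learn a general GMM to constant total variation error in time $d^{\poly(1/w_{\min})}$, and in quasi-polynomial time for well-conditioned mixtures. Statistical query algorithms need $d^{\Omega(k)}$ in total variation~\cite{DKS17}. These algorithms assume that the data follow a GMM, and then give finer accuracy than ours. The robust algorithms of~\cite{LM21,BDJKKV22} allow a small perturbation in total variation, and are polynomial for fixed $k$. Wasserstein perturbations of a single distribution are studied in~\cite{NGS24,PP24}. The optimal agnostic factor for finite classes in total variation was determined in~\cite{BKM19}.

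To our knowledge, no earlier quasi-polynomial time algorithm, private or not, achieves the guarantee of Theorem~\ref{thm:inf-main} with any constant in place of $\sqrt2$.

\paragraph{DP mixtures and DP clustering.}
The efficient private GMM learners of~\cite{KSSU19,AAL23,ZZMEC25} assume that the model is correct. The agnostic learner of~\cite{AAL25} is a sample complexity result in total variation. We use the private $k$-means algorithm of Ghazi, Kumar and Manurangsi~\cite{GKM20} as a black box.

\paragraph{DP synthetic data.}
Worst-case Wasserstein guarantees have exponential cost in the dimension~\cite{BSV22}, which access to a suitable generator can reduce~\cite{MTZ26}. Guarantees for two-layer ReLU networks appear in~\cite{DHZ26}. The closest precursor of Theorem~\ref{thm:inf-reg} is due to Boedihardjo, Strohmer and Vershynin~\cite{BSV21}. They cluster arbitrary bounded data so that the average within-cluster covariance has small \emph{Frobenius} norm. Wasserstein distance calls for the trace norm. In that norm the covariances cannot in general be made small with few clusters, so we make them stable under splitting.

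\paragraph{Sources of the techniques.}
Splitting until a potential stops moving is the argument of Frieze and Kannan~\cite{FK99}. Entropy serves as the potential in correlation rounding~\cite{RT12} and in quantum de Finetti theorems~\cite{BH13}. We find splits with the algorithm of Naor, Regev and Vidick~\cite{NRV14}, who also derived a Frieze--Kannan decomposition from it. The quantum OR lemma and threshold search~\cite{HLM17,BO21} show that polylogarithmically many copies of a state suffice to detect a large value among $k$ observables. The first step of Lemma~\ref{lem:amplify} is a version of that fact. Our hashing step applies rejection sampling~\cite{HJMR07} to a Gaussian channel, in the spirit of Eldan's decompositions~\cite{Eld20}.

\subsection{Preliminaries}

The published results that we use are stated in Appendix~\ref{apx:prelim}.

\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_1$ for the $\ell_1$ and trace norms. Throughout, $\ell=\lceil\log_2(2k)\rceil$, and $C$ is a sufficiently large absolute constant that may change between occurrences. Running times count real arithmetic operations and draws from standard distributions.

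\section{Overview of Techniques \& Utility Analysis}\label{sec:overview}

Algorithm~\ref{alg:main} keeps the outline of~\cite{ZZMEC25}. It adds two refinements between $k$-means and the fitting of Gaussians. Each access to the data uses a fresh block of samples.

\begin{algorithm}[ht]
\caption{DP Agnostic Generation}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} samples in $\Ball$, integer $k$, privacy parameter $\eps$, accuracies $\gamma,\zeta\in(0,\frac12]$, model $\calA$
\State $H\gets\lceil C\gamma^{-12}\ell^7\log(2d/\zeta)\rceil$
\State $z_1,\dots,z_k\gets\texttt{DP-Cluster}$, and let $z(x)$ be the center nearest to $x$
\State $r(x)\gets\min\{2^i\zeta: i\in\mathbb Z_{\ge0},\ 2^i\zeta\ge\norm{x-z(x)}\}$, \quad $u(x)\gets(x-z(x))/r(x)$
\State $s^2\gets\gamma^{4i}/H$ for a uniformly random $i\in\{0,\dots,\lceil\gamma^{-2}\rceil-1\}$
\State $a(x)\gets\big(z(x),r(x),\texttt{Hash}_s(u(x))\big)$ \Comment{the \emph{root} of $x$; there are $K_0$ possible roots}
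\State $c\gets\texttt{DP-Split}$ on the pairs $(a(x),u(x))$, with $\rho=\gamma^2$, $\theta=\zeta^2/K_0$ and height $H$
\State $(\hat p_c,\hat\mu_c,\hat\Sigma_c)_c\gets\texttt{DP-Moments}$ for the clustering $c$, with accuracy $\zeta$
\State \textbf{return} $\widehat P=\sum_c\hat p_c\,\calN(\hat\mu_c,\pi(\hat\Sigma_c))$
\end{algorithmic}
\end{algorithm}

\subsection{Subroutines}

\texttt{DP-Cluster} is private $k$-means. \texttt{DP-Moments} estimates the weight, mean and covariance of each cluster by the Laplace mechanism.

\paragraph{Hashing.}
Draw public codewords $y_1,\dots,y_{K_1}\sim\calN(0,s^2I)$ independently, where $K_1=\lceil4e^{1/s^2}\log(1/\gamma)\rceil$, and put $y_0=0$. Let $L_u$ be the density of $\calN(u,s^2I)$ with respect to $\calN(0,s^2I)$. The procedure $\texttt{Hash}_s(u)$ scans the codewords and accepts $y_j$ with probability $\min\{1,e^{-1/s^2}L_u(y_j)\}$. It returns the first accepted index, or $0$ if there is none.

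\paragraph{Splitting.}
Given a target irregularity $\rho$, put $\xi=\rho/(8\ell)$ and $t=\lceil2\ell/\xi^2\rceil$. Lift $u\in\Ball$ to the unit vectors
\[
\tilde u=\tfrac1{\sqrt2}\big(1,\,u,\,\sqrt{1-\norm u^2}\big),\qquad \psi(u)=\tilde u^{\otimes t}\in\R^m,\qquad m=(d+2)^t .
\]
For an $m\times m$ matrix $M$ and a distribution $D$ on $\Ball$, let
\[
f_M(u)=\psi(u)^\top M\psi(u),\qquad v(D)=\max_{\norm M\le1}\Var_D(f_M)\in[0,1].
\]
\texttt{DP-Split} grows a complete binary tree of height $H$ below each root. At each node it privately finds a symmetric $M$ with $\norm M\le1$ that approximately maximizes the variance of $f_M$ there. A point $u$ moves to the two children with probabilities $(1\pm f_M(u))/2$. The clusters are the nodes at one uniformly random depth in $\{0,\dots,H-1\}$. Roots of mass below $\theta$ receive no guarantee.

\subsection{Synthetic Embeddings}

\paragraph{Where $\sqrt2$ comes from.}
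Write a random vector as an affine function of a Gaussian plus an uncorrelated residual. Moment matching replaces the residual by an independent Gaussian of the same size, which doubles the squared error (Lemma~\ref{lem:sqrt2}). So if we knew the benchmark's component label $Z$, moment matching on its $k$ classes would give the factor $\sqrt2$. In a regular cluster, learning $Z$ barely changes the moments, so we can do without it.

\paragraph{From $k$-way splits to balanced splits.}
Components may share a mean and differ only in covariance. A quadratic that detects one of them may deviate on only a $1/k$ fraction of the data. Splitting on such quadratics directly gives a depth bound polynomial in $k$, and so a number of clusters exponential in $k$. We instead use maxima of quadratics. If $D$ is irregular, a halving argument shows that the maximum of some subfamily has large variance. A matrix softmax represents this maximum as $f_M$ with $\norm M\le3$ and $t$ polylogarithmic in $k$ (Lemma~\ref{lem:amplify}).

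The bound on $\norm M$ is used twice. It turns the search for a split into a noncommutative Grothendieck problem. It also makes every high-variance split lower the von Neumann entropy of $\E\psi\psi^\top$, which starts at no more than $t\log(d+2)$.

\paragraph{Keeping the components Gaussian.}
A Gaussian restricted to a cluster need not be close to Gaussian. Directions of variance far below $s^2$ are barely affected, by Talagrand's inequality, because the cluster label carries $O(1/s^2)$ bits. In directions of variance far above $s^2$, the hash reveals the position of the point, so a point mass suffices. The random choice of $s$ leaves little variance between these two ranges.

\section{Limitations \& Future Works}

\paragraph{Efficiency.}
Our algorithm is theoretical. It does not show that the clustering heuristic used in the experiments of~\cite{ZZMEC25} has the same guarantee. We do not know whether the factor $\sqrt2+\alpha$ is achievable in time polynomial in both $k$ and $d$. Remark~\ref{rem:sigma} improves the dependence on $\alpha$ for benchmarks whose covariances have small operator norm.

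\paragraph{Output size and additive error.}
The output generally has far more than $k$ components. The additive error is a small fraction of the spread, so the bound of~\cite{ZZMEC25} is finer when the data are exactly a separated GMM. It is open whether $\alpha\spr(Q)$ can be replaced by a polylogarithmic multiple of $\max_i\norm{\Sigma_i}^{1/2}$ while keeping the optimal factor.

\section{Conclusion}

With a regular clustering, one Gaussian per cluster gives the best possible Wasserstein factor against $k$-GMMs on arbitrary bounded data, up to small additive terms. For fixed accuracy, such a clustering can be found under pure DP in quasi-polynomial time.

\appendix

\section{Deferred Preliminaries}\label{apx:prelim}

\subsection{Differential Privacy}

An algorithm is $\eps$-DP if replacing one input record changes the probability of any set of outputs by a factor of at most $e^\eps$. We take $\eps\in(0,1)$.

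\begin{fact}[Laplace mechanism~\cite{DMNS06} and Hoeffding's inequality]\label{fact:laplace}
Let $\phi$ be a randomized map from records to $[-1,1]^N$, applied independently to $n$ records. Releasing the average of $\phi$ with independent Laplace noise of scale $2N/(\eps n)$ in each coordinate is $\eps$-DP. With $n=\poly(N,1/\omega,\log(1/\beta))/\eps$ i.i.d.\ records, all coordinates are within $\omega$ of $\E\phi$ with probability $1-\beta$.
\end{fact}

\begin{theorem}[\cite{GKM20}]\label{thm:gkm}
There is a polynomial-time $\eps$-DP algorithm that, given $n$ points in $\Ball$, returns $k$ centers. With probability $0.99$, their total $k$-means cost is at most $C$ times the optimum plus $\poly(k,d,\log n)/\eps$.
\end{theorem}

\texttt{DP-Cluster} runs this algorithm and projects the centers onto $\Ball$, which cannot increase the cost. By Hoeffding's inequality and a net of $\Ball^k$, with $\poly(k,d,1/\zeta)$ samples the average empirical cost is within $\zeta^2/C$ of the population cost for all centers in $\Ball$, with probability $0.99$. Hence $\poly(k,d,1/\zeta,1/\eps)$ samples give, with probability $0.98$,
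\begin{equation}\label{eq:kmeans}
\E\norm{X-z(X)}^2\le C\inf_{\mu_1,\dots,\mu_k}\E\min_i\norm{X-\mu_i}^2+\zeta^2 .
\end{equation}

\subsection{Matrix and Transportation Inequalities}

\begin{theorem}[\cite{NRV14}]\label{thm:nrv}
There are an absolute constant $\kappa\ge1$ and a polynomial-time algorithm with the following guarantee. Given a bilinear form $B$ on real $m\times m$ matrices, it returns orthogonal matrices $V,W$ such that $B(V,W)$ is at least $1/\kappa$ times the maximum of $B$ over pairs of orthogonal matrices.
\end{theorem}

The convex hull of the orthogonal matrices is the set of \emph{contractions}, that is, matrices of operator norm at most $1$. So the maximum may equally be taken over pairs of contractions.

\begin{fact}[See \cite{Bha97,Wat18}]\label{fact:matrix}
\leavevmode
\begin{enumerate}[(i)]
\item If $A\succeq B\succ0$, then $\log A\succeq\log B$.
\item (Powers--St\o rmer) If $A,B\succeq0$, then $\norm{A^{1/2}-B^{1/2}}_F^2\le\norm{A-B}_1$.
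\item (Quantum Pinsker) For $m\times m$ matrices $\Omega\succeq0$ of trace one, the entropy $\mathsf S(\Omega)=-\Tr\Omega\log\Omega$ lies in $[0,\log m]$. If $\Omega=\sum_jp_j\Omega_j$ is a convex combination of such matrices, then
\[
\mathsf S(\Omega)-\sum_jp_j\mathsf S(\Omega_j)\ge\frac12\sum_jp_j\norm{\Omega_j-\Omega}_1^2 .
\]
\end{enumerate}
\end{fact}

In each covariance model, $\pi$ preserves the trace and positive semidefiniteness, and does not increase the trace norm. Generating two Gaussians from the same standard normal vector and applying (ii) therefore gives
\begin{equation}\label{eq:ps}
W_2^2\big(\calN(\mu,\pi(\Sigma)),\calN(\mu',\pi(\Sigma'))\big)\le\norm{\mu-\mu'}^2+\norm{\Sigma-\Sigma'}_1 .
\end{equation}
We also use that $W_2^2$ is jointly convex in its two arguments.

\begin{theorem}[Talagrand's inequality~\cite{Tal96}]\label{thm:talagrand}
Let $G$ be a possibly degenerate Gaussian with covariance $\preceq\sigma^2I$. If $D$ has density at most $1/p$ with respect to $G$, then $W_2^2(D,G)\le2\sigma^2\log(1/p)$.
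\end{theorem}

\section{Private Gaussian Estimation}

Fix a clustering with $K$ clusters. Let $\mu_c,\Sigma_c$ be the mean and covariance of $P_c$, and let $P^\circ=\sum_cp_cG[P_c]$ be the mixture built from the exact moments.

\begin{lemma}[\texttt{DP-Moments}]\label{lem:moments}
With $\poly(K,d,1/\zeta)/\eps$ samples and time, an $\eps$-DP algorithm returns a probability vector $\hat p$, means $\hat\mu_c\in\Ball$, and matrices $\hat\Sigma_c\succeq0$ of trace at most $1$. With probability $0.99$,
\[
\norm{\hat p-p}_1+\sum_cp_c\big(\norm{\hat\mu_c-\mu_c}+\norm{\hat\Sigma_c-\Sigma_c}_1\big)\le\zeta^2 .
\]
In that event, $\widehat P=\sum_c\hat p_c\calN(\hat\mu_c,\pi(\hat\Sigma_c))$ satisfies $W_2(P^\circ,\widehat P)\le C\zeta$.
\end{lemma}

\begin{proof}
Use Fact~\ref{fact:laplace} to estimate all entries of the matrices $\E[\mathbf 1\{c(X)=c\}\bar X\bar X^\top]$ within $\omega$. Form the plug-in weights, means and covariances, using zero when an estimated weight is not positive. Project them onto the stated convex sets in Euclidean norm. These sets contain the true values.

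A cluster with $p_c\ge\zeta^2/(10K)$ has error at most $\omega\poly(K,d,1/\zeta)$. The other clusters contribute at most $4\zeta^2/10$ to the sum. An inverse polynomial $\omega$ thus gives the first claim. For the second, change the parameters using~\eqref{eq:ps} and convexity, at squared cost at most $2\zeta^2$. Then change the weights. Any two of the Gaussians involved have squared distance at most $6$, so this has squared cost at most $6\zeta^2$.
\end{proof}

\section{Wasserstein Distance to Moment-Matched Gaussians}

\subsection{One-Component Case}

The factor $\sqrt2$ comes from an elementary least-squares argument.

\begin{lemma}\label{lem:sqrt2}
Let $D$ have finite second moments, and let $G$ be a Gaussian with covariance in $\calA$. Then $W_2(D,G[D])\le\sqrt2\,W_2(D,G)$.
\end{lemma}

\begin{proof}
Write $G=\Law(\mu+Sg)$ with $S\in\calA$ and $g\sim\calN(0,I)$. Couple $X\sim D$ with $g$ so that $\E\norm{X-\mu-Sg}^2=W_2^2(D,G)$. Put
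\[
T=\pi(\E[Xg^\top]),\qquad e=X-\E X-Tg .
\]
The pair $(\E X,T)$ minimizes $\E\norm{X-\mu'-T'g}^2$ over $\mu'\in\R^d$ and $T'\in\calA$. Hence $\E\norm e^2\le W_2^2(D,G)$.

We have $\pi(\E[eg^\top])=0$. In each of the three models, $\pi$ commutes with transposition and $\pi(AT^\top)=\pi(A)T^\top$ for every $A$. The cross terms in $\Cov(Tg+e)$ therefore vanish under $\pi$, and
\[
\pi(\Cov X)=TT^\top+\pi(\Cov e).
\]
Let $e'\sim\calN(0,\pi(\Cov e))$ be independent of $(X,g)$. Then $X'=\E X+Tg+e'$ has law $G[D]$, and $\E\norm{X-X'}^2=\E\norm{e-e'}^2=2\E\norm e^2$.
\end{proof}

\subsection{Multi-Component Case}

\begin{lemma}\label{lem:refine}
Let $X\sim D$ take values in $\Ball$, let $Z\in[k]$ be jointly distributed with $X$ in any way, and let $D_Z=\Law(X\mid Z)$. Put $\delta_Z=\norm{\E[\bar X\bar X^\top\mid Z]-\E\bar X\bar X^\top}_1$. Then
\[
\E\delta_Z\le\irr_k(D)\qquad\text{and}\qquad \E\,W_2^2(G[D_Z],G[D])\le5\irr_k(D).
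\]
\end{lemma}

\begin{proof}
By duality of the trace and operator norms, there are unit quadratics $q_i$ with $\delta_i=\E_{D_i}q_i-\E_Dq_i$. So $\E\delta_Z=\E[q_Z(X)-\E_Dq_Z]\le\irr_k(D)$.

Let $\mu,\mu'\in\Ball$ be the means of $D$ and $D_i$. The mean and the second moment are blocks of the moment matrix. Thus $\norm{\mu-\mu'}\le\delta_i$, and the second moments differ by at most $\delta_i$ in trace norm. Both $\norm{\mu-\mu'}^2$ and $\norm{\mu\mu^\top-\mu'\mu'^\top}_1$ are at most $2\norm{\mu-\mu'}$. Now~\eqref{eq:ps} gives $W_2^2(G[D_i],G[D])\le5\delta_i$.
\end{proof}

\section{Theoretical Analysis}

\subsection{Regular Clustering}

Recall $\xi$, $t$, $m$, $f_M$ and $v$ from Section~\ref{sec:overview}. We first show that the variance of single tests on the tensor power controls the maximum of $k$ quadratics.

\begin{lemma}\label{lem:amplify}
Every distribution $D$ on $\Ball$ satisfies $\irr_k(D)\le2\ell\,\big(3\sqrt{v(D)}+\xi\big)$.
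\end{lemma}

\begin{proof}
Fix unit quadratics $q_1,\dots,q_k$, and let $h_1,\dots,h_{2k}$ be the functions $\pm\frac12(q_i-\E_Dq_i)$. Each has mean zero under $D$. Padding the matrix of $\pm q_i$ with a zero row and column, we can write $h_j(u)=\tilde u^\top(A_j-a_jI)\tilde u$ with $A_j$ symmetric, $\norm{A_j}\le1$ and $|a_j|\le1$. For nonempty $J\subseteq[2k]$, let $F_J=\max_{j\in J}h_j$. We must bound $2\E_DF_{[2k]}$.

\emph{Step 1: each $F_J$ is close to a bounded test.} Define
\[
R_j=\frac1t\sum_{b=1}^tI^{\otimes(b-1)}\otimes(A_j-a_jI)\otimes I^{\otimes(t-b)},\qquad
M_J=\frac1\lambda\log\sum_{j\in J}e^{\lambda R_j},\qquad\lambda=\xi t .
\]
Then $\norm{R_j}\le2$ and $f_{R_j}=h_j$. Fact~\ref{fact:matrix}(i) gives $M_J\succeq R_j$ for every $j\in J$, so $f_{M_J}\ge F_J$.

For an upper bound, fix $u$. The spectral measure of $A_j-a_jI$ at the unit vector $\tilde u$ has mean $h_j(u)$ and lies in an interval of length $2$. The summands of $R_j$ act on different tensor factors, so Hoeffding's lemma gives
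\[
\psi(u)^\top e^{\lambda R_j}\psi(u)=\big(\tilde u^\top e^{\lambda(A_j-a_jI)/t}\tilde u\big)^t\le\exp\Big(\lambda h_j(u)+\frac{\lambda^2}{2t}\Big).
\]
By Jensen's inequality, $\psi^\top(\log A)\psi\le\log(\psi^\top A\psi)$ for a unit vector $\psi$ and $A\succ0$. Our choice of $t$ ensures $\log(2k)/\lambda\le\xi/2$. Therefore
\[
F_J\le f_{M_J}\le F_J+\frac{\log(2k)}\lambda+\frac\lambda{2t}\le F_J+\xi .
\]
Also $-2I\preceq M_J\preceq(2+\xi/2)I$, so $\norm{M_J}\le3$. It follows that the standard deviation of $F_J$ under $D$ is at most $\Delta:=3\sqrt{v(D)}+\xi$.

\emph{Step 2: halving.} If $Y,Y'$ have mean zero and standard deviation at most $\Delta$, then $\E\max\{Y,Y'\}=\frac12\E|Y-Y'|\le\Delta$. Applying this to the centered versions of $F_J$ and $F_{J'}$ gives
\[
\E F_{J\cup J'}\le\max\{\E F_J,\E F_{J'}\}+\Delta .
\]
Singletons have $\E F_J=0$. By induction, $\E F_J\le b\Delta$ whenever $|J|\le2^b$. Since $2k\le2^\ell$, the lemma follows.
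\end{proof}

\begin{theorem}[\texttt{DP-Split}]\label{thm:regular}
Let $\rho,\theta\in(0,1)$ and let $H\ge C\rho^{-6}\ell^7\log(2d)$ be an integer. Suppose that the records are i.i.d.\ copies of a pair $(a,U)\in[K_0]\times\Ball$. Then \texttt{DP-Split} has an $\eps$-DP implementation using $\poly(K_0,2^H,1/\theta)/\eps$ samples and time. It returns a clustering $c$ that refines $a$ and has at most $K_02^H$ clusters. Writing $D_c=\Law(U\mid c)$, every root $a$ of probability at least $\theta$ satisfies
\[
\E[v(D_c)\mid a]\le\xi^2\qquad\text{and}\qquad\E[\irr_k(D_c)\mid a]\le\rho .
\]
The expectations are over the run of the algorithm and the cluster of a fresh record.
\end{theorem}

\begin{proof}
Since $\xi=\rho/(8\ell)$ and $\log m=t\log(d+2)=O(\ell\xi^{-2}\log(2d))$, the assumption on $H$ gives
\begin{equation}\label{eq:H}
H\ge32\kappa^2\xi^{-4}\log m .
\end{equation}
In particular, $m$ and $1/\xi$ are at most $2^H$. Put $p_*=\xi^2\theta2^{-H}/4$ and $\omega=\xi^2p_*^2/(48\kappa)$.

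\emph{Finding a split.} Consider a node $c$ of mass $p_c$ at the current depth, and define the bilinear forms
\[
T(V,W)=\E\big[\mathbf 1\{\text{the record reaches }c\}\,f_V(U)f_W(U)\big],\qquad
B(V,W)=T(I,I)T(V,W)-T(V,I)T(I,W).
\]
Because $f_I=1$, we have $B(V,W)=p_c^2\Cov_{D_c}(f_V,f_W)$. So $B$ is symmetric and positive semidefinite, and its maximum over contractions is $p_c^2v(D_c)$.

Using one fresh block per depth, apply Fact~\ref{fact:laplace} to estimate the $m^4$ coefficients of $T$ within $\omega/m^4$, at all nodes of that depth. This is the only access to the data, so the procedure is $\eps$-DP. With the stated sample size, the estimates at all depths are accurate except with probability $\xi^2/4$. Suppose that they are. On contractions, $|T|\le1$ and the estimate of $T$ has error at most $\omega$. The plug-in estimate $\hat B$ then has error at most $6\omega$.

Apply Theorem~\ref{thm:nrv} to $\hat B$. It returns $V,W$ with $B(V,W)\ge p_c^2v(D_c)/\kappa-12\omega$. Let the node's matrix be $M=(V+V^\top+W+W^\top)/4$, a symmetric contraction, and write $f_c=f_M$. Since $f_M=f_{(V+W)/2}$,
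\[
B(M,M)=B(V,W)+B\big(\tfrac{V-W}2,\tfrac{V-W}2\big)\ge B(V,W).
\]
Consequently, every node with $p_c\ge p_*$ satisfies
\begin{equation}\label{eq:approx}
v(D_c)\le\kappa\Var_{D_c}(f_c)+\xi^2/4 .
\end{equation}

\emph{Entropy decrease.} Let $\Omega_c=\E_{D_c}\psi\psi^\top$. Let the two children of $c$ have conditional probabilities $p_\pm$ and corresponding matrices $\Omega_\pm$. Then $\Omega_c=p_+\Omega_++p_-\Omega_-$, and
\[
p_\pm\Tr\big(M(\Omega_\pm-\Omega_c)\big)=\E_{D_c}\Big[\frac{1\pm f_c}2\,(f_c-\E_{D_c}f_c)\Big]=\pm\frac12\Var_{D_c}(f_c).
\]
As $\norm M\le1$, this gives $\sum_\pm p_\pm\norm{\Omega_\pm-\Omega_c}_1\ge\Var_{D_c}(f_c)$. By Fact~\ref{fact:matrix}(iii) and Jensen's inequality,
\[
\mathsf S(\Omega_c)-\sum_\pm p_\pm\mathsf S(\Omega_\pm)\ge\frac12\Var_{D_c}(f_c)^2 .
\]
Fix the tree below a root $a$. Average this inequality over the nodes at each depth, and sum over the depths $0,\dots,H-1$. The left side telescopes to at most $\log m$. For the node $c$ reached at a uniformly random depth, Cauchy--Schwarz and~\eqref{eq:H} give
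\[
\kappa\,\E[\Var_{D_c}(f_c)\mid a]\le\kappa\sqrt{\frac{2\log m}H}\le\frac{\xi^2}4 .
\]

\emph{Conclusion.} If $a$ has probability at least $\theta$, the nodes with $p_c<p_*$ at any one depth have conditional mass at most $\xi^2/4$. We use $v\le1$ on these nodes and on the event that an estimate fails, and~\eqref{eq:approx} otherwise. The four contributions of $\xi^2/4$ sum to $\E[v(D_c)\mid a]\le\xi^2$. Lemma~\ref{lem:amplify} then gives $\E[\irr_k(D_c)\mid a]\le8\ell\xi=\rho$.
\end{proof}

\subsection{Privacy and Scalability Analysis}

\begin{lemma}\label{lem:resources}
Algorithm~\ref{alg:main} is $\eps$-DP. Its number of clusters $K$ satisfies $s^2\log(K/\zeta^2)\le C$. Its sample size and running time are at most $\exp(CH\gamma^{-4/\gamma^2})\poly(1/\eps)$.
\end{lemma}

\begin{proof}
The data are divided into blocks of predetermined sizes, chosen to suffice for the smallest possible $s$. Each block is read by one $\eps$-DP mechanism, which depends on the other blocks only through earlier outputs. The cluster assignments of individual records are never released. Replacing a record therefore affects one mechanism, and the rest of the algorithm is post-processing of its output.

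We have $K\le K_02^H$ and $K_0\le k\log_2(8/\zeta)(K_1+1)$. Each of $\log k$, $\log(1/\zeta)$ and $1/\gamma$ is at most $H$, and $H\le1/s^2$. Hence $\log(K_02^H/\zeta^2)\le C/s^2$. Every subroutine has cost $\poly(K_0,2^H,1/\zeta,1/\eps)$, and $1/s^2\le H\gamma^{-4/\gamma^2}$.
\end{proof}

\subsection{Utility Analysis}

\subsubsection{Learning in Wasserstein Distance}

The hash locates a point within any fixed subspace of small dimension.

\begin{lemma}\label{lem:hash}
Fix $u\in\Ball$ and an orthogonal projection $\Pi$, and let $j=\texttt{Hash}_s(u)$. Over the codewords and the acceptance decisions, $\E\norm{\Pi(y_j-u)}^2\le2s^2\operatorname{rank}(\Pi)+\gamma^2$.
\end{lemma}

\begin{proof}
For $y=u+sg$ with $g\sim\calN(0,I)$, we have $\log L_u(y)=\norm u^2/(2s^2)+\langle u,g\rangle/s$. This is at most $1/s^2$ with probability at least $1/2$. So each codeword is accepted with probability at least $e^{-1/s^2}/2$, independently of the others. Conditioned on some acceptance, $y_j$ thus has density at most twice that of $\calN(u,s^2I)$, which gives the first term. No codeword is accepted with probability at most $\exp(-K_1e^{-1/s^2}/2)\le\gamma^2$. In that case $\norm{y_0-u}\le1$.
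\end{proof}

\begin{theorem}\label{thm:main}
Let $\eps,\alpha,\tau\in(0,1)$ and let $\calA$ be a covariance model. Algorithm~\ref{alg:main} with $\gamma=\alpha/C$ and $\zeta=\tau/C$ is $\eps$-DP. Its sample size, running time and number of components are at most
\[
(2d/\tau)^{C_\alpha\ell^7}\poly(1/\eps),\qquad C_\alpha=(2/\alpha)^{O(1/\alpha^2)} .
\]
For every distribution $P$ on $\Ball$, with probability at least $0.9$,
\[
W_2(P,\widehat P)\le\inf_Q\Big\{(\sqrt2+\alpha)\,W_2(P,Q)+\alpha\spr(Q)\Big\}+\tau ,
\]
where $Q$ ranges over all mixtures of $k$ Gaussians with covariances in $\calA$.
\end{theorem}

\begin{proof}
Privacy and the resource bounds follow from Lemma~\ref{lem:resources}. Fix a mixture $Q=\sum_iw_i\calN(\mu_i,\Sigma_i)$ that comes within $\tau/2$ of the infimum. Put $\eta=W_2(P,Q)$ and $\varsigma=\spr(Q)$. Independently of the algorithm, draw $(Z,X^*,X)$ with
\[
Z\sim w,\qquad X^*\mid Z\sim\calN(\mu_Z,\Sigma_Z),\qquad X\sim P,\qquad\E\norm{X-X^*}^2=\eta^2 .
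\]
Condition on centers that satisfy~\eqref{eq:kmeans}, and write $r=r(X)$. We have $\E\norm{X-\mu_Z}^2\le(\eta+\varsigma)^2$ and $r\le\max\{\zeta,2\norm{X-z(X)}\}$. Therefore
\begin{equation}\label{eq:radius}
r\le4\qquad\text{and}\qquad\bar r:=(\E r^2)^{1/2}\le C(\eta+\varsigma+\zeta).
\end{equation}
Let $c$ be the cluster of $X$, let $j$ be its hash, and put $Y=z(X)+ry_j$. Given the clustering, both $r$ and $Y$ are determined by $c$.

\emph{A comparison Gaussian for each pair $(Z,c)$.} Let $\Plow$, $\Pmid$ and $\Phigh$ be the spectral projections of $\Sigma_Z$ for the intervals
\[
[0,\ \gamma^2r^2s^2],\qquad(\gamma^2r^2s^2,\ \gamma^{-2}r^2s^2],\qquad(\gamma^{-2}r^2s^2,\ \infty).
\]
Define
\[
X'=\Phigh Y+\Pmid\mu_Z+\Plow X^*,\qquad
G_{Z,c}=\calN\big(\Phigh Y+(I-\Phigh)\mu_Z,\ \Plow\Sigma_Z\big).
\]
The matrix $\Plow\Sigma_Z$ is a spectral function of $\Sigma_Z$, so it lies in $\calA$. Also,
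\begin{equation}\label{eq:decomp}
X-X'=(I-\Phigh)(X-X^*)+\Phigh(X-Y)+\Pmid(X^*-\mu_Z).
\end{equation}

\emph{Decomposing the error.} Let $P_{Z,c}=\Law(X\mid Z,c)$. Write $\E'$ for expectation over $(Z,X^*,X,c)$ with the clustering held fixed, and define
\begin{align*}
E_1^2&=\E'\norm{\Phigh(X-Y)}^2, & E_2^2&=\E'\norm{\Pmid(X^*-\mu_Z)}^2,\\
E_3^2&=\E'\,W_2^2\big(\Law(X'\mid Z,c),G_{Z,c}\big), & E_4^2&=\E'\,W_2^2\big(G[P_{Z,c}],G[P_c]\big).
\end{align*}
By~\eqref{eq:decomp} and the triangle inequality,
\[
\big(\E'\,W_2^2(P_{Z,c},G_{Z,c})\big)^{1/2}\le\eta+E_1+E_2+E_3 .
\]
Now $P=\E'P_{Z,c}$ and $P^\circ=\E'G[P_c]$. Convexity, the triangle inequality through $G[P_{Z,c}]$, and Lemma~\ref{lem:sqrt2} give
\begin{equation}\label{eq:master}
W_2(P,P^\circ)\le\big(\E'\,W_2^2(P_{Z,c},G[P_c])\big)^{1/2}\le\sqrt2\,(\eta+E_1+E_2+E_3)+E_4 .
\end{equation}
We bound the four error terms in expectation over the algorithm.

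\emph{High variances.} Given $s$, $Z$ and $X$, the projection $\Phigh$ does not depend on the codewords. Its rank is at most $\gamma^2\Tr\Sigma_Z/(r^2s^2)$. Since $X-Y=r(u(X)-y_j)$, Lemma~\ref{lem:hash} gives
\[
\E E_1^2\le\gamma^2(2\varsigma^2+\bar r^2).
\]

\emph{Middle variances.} Fix $(Z,X^*,X)$, and hence $r$. Consecutive choices of $s^2$ differ by a factor $\gamma^4$, so their middle intervals are disjoint. The $\lceil\gamma^{-2}\rceil$ equally likely projections $\Pmid$ are therefore mutually orthogonal, and
\[
\E E_2^2\le\gamma^2\,\E\norm{X^*-\mu_Z}^2=\gamma^2\varsigma^2 .
\]

\emph{Low variances.} Fix the clustering, and let $p(c\mid Z)$ be the conditional probability of cluster $c$. Given $(Z,c)$, the law of $X^*$ has density at most $1/p(c\mid Z)$ with respect to $\calN(\mu_Z,\Sigma_Z)$. The affine map $X^*\mapsto X'$ is determined by $(Z,c)$ and sends that Gaussian to $G_{Z,c}$. So $\Law(X'\mid Z,c)$ has density at most $1/p(c\mid Z)$ with respect to $G_{Z,c}$, whose covariance is $\preceq\gamma^2r^2s^2I$. By Theorem~\ref{thm:talagrand},
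\[
E_3^2\le2\gamma^2s^2\,\E'\Big[r^2\log\frac1{p(c\mid Z)}\Big].
\]
We have $\log(1/p)\le\log(K/\zeta^2)+\zeta^2/(Kp)$ for all $p>0$, and $\E'[1/p(c\mid Z)]\le K$. With $r\le4$ and Lemma~\ref{lem:resources}, this gives
\[
E_3^2\le2\gamma^2s^2\big(\bar r^2\log(K/\zeta^2)+16\zeta^2\big)\le C(\gamma^2\bar r^2+\zeta^2).
\]

\emph{Forgetting $Z$.} Within a cluster, $X=z+ru(X)$ with $z$ and $r$ fixed, and moment matching commutes with this map. Let $D_c=\Law(u(X)\mid c)$. Lemma~\ref{lem:refine}, applied in each cluster, gives $E_4^2\le5\,\E'[r^2\irr_k(D_c)]$. The radius $r$ is determined by the root. Theorem~\ref{thm:regular} applies with $\rho=\gamma^2$ to each root of probability at least $\zeta^2/K_0$. The other roots have total mass at most $\zeta^2$, and $\irr_k(D_c)\le4$ always. Hence
\[
\E E_4^2\le5\gamma^2\bar r^2+C\zeta^2 .
\]

\emph{Conclusion.} By~\eqref{eq:radius}, $\E[E_1+E_2+E_3+E_4]\le C\gamma(\eta+\varsigma)+C\zeta$. Apply Markov's inequality with failure probability $0.05$, followed by~\eqref{eq:master} and Lemma~\ref{lem:moments}. Except with probability $0.02+0.05+0.01$,
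\[
W_2(P,\widehat P)\le\sqrt2\,\eta+C\gamma(\eta+\varsigma)+C\zeta .
\]
The choice of $\gamma$ and $\zeta$ makes this at most $(\sqrt2+\alpha)\eta+\alpha\varsigma+\tau/2$.
\end{proof}

The point mass at the origin is within distance $1$ of $P$, and every $Q$ within distance $1$ of $P$ has $\spr(Q)\le2$. This yields the bound $\sqrt2\,\mathsf{OPT}+4\alpha$ stated after Theorem~\ref{thm:inf-main}.

\begin{remark}\label{rem:sigma}
Only the hashing step is doubly exponential in $1/\alpha$. Without it, $C_\alpha=O(\alpha^{-12})$. For benchmarks with all $\Sigma_i\preceq\sigma^2I$, the same proof then applies with $\Plow=I$. It gives $E_1=E_2=0$ and $E_3^2\le2\sigma^2\log K$, so the bound acquires the extra term $2\sigma\sqrt{\log K}=O(\sigma\sqrt H)$.
\end{remark}

\subsubsection{Downstream Training and Likelihood}

Here we use full covariances and need neither $k$-means nor hashing. Run \texttt{DP-Split} on the samples themselves, with a single root, $\theta=1/2$, $\rho=\alpha/C$ and the least admissible $H$. Then run \texttt{DP-Moments} with $\zeta=\alpha/C$ to obtain a mixture $\widehat P$ with $K\le2^H$ components.

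For $\nu>0$, call a Gaussian \emph{$\nu$-admissible} if its mean lies in $\Ball$ and its covariance is $\succeq(\nu/d)I$. Some such floor is needed, because the likelihood is otherwise unbounded. Let $\widehat G_c$ be $\calN(\hat\mu_c,\hat\Sigma_c)$ with every eigenvalue below $\nu/d$ raised to $\nu/d$, and let $\widehat P_\nu=\sum_c\frac12(\hat p_c+\frac1K)\widehat G_c$. We identify these distributions with their densities.

\begin{theorem}\label{thm:down}
For $\eps,\alpha\in(0,1)$, this algorithm is $\eps$-DP and uses $(2d)^{O(\alpha^{-6}\ell^7)}/\eps$ samples and time. For every $P$ on $\Ball$, both of the following hold with probability at least $0.9$.
\begin{enumerate}[(i)]
\item For all unit quadratics $q=(q_1,\dots,q_k)$ and all $F:\R^k\to\R$ that are $1$-Lipschitz in $\ell_\infty$,
\[
\big|\E_PF(q)-\E_{\widehat P}F(q)\big|\le\alpha .
\]
\item For all $\nu>0$ and all mixtures $Q$ of $k$ $\nu$-admissible Gaussians,
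\[
\E_P\log\widehat P_\nu\ge\E_P\log Q-\alpha d/\nu-\log(2K).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Privacy and the resource bounds follow from Theorem~\ref{thm:regular} and Lemma~\ref{lem:moments}. By these results and Markov's inequality, with probability $0.9$ the conclusion of Lemma~\ref{lem:moments} holds and
\begin{equation}\label{eq:good}
\sum_cp_c\Big(\irr_k(P_c)+\ell\sqrt{v(P_c)}\Big)\le C\rho .
\end{equation}

(i) The distributions $P_c$ and $G[P_c]$ give $q$ the same mean. Comparing both expectations with the value of $F$ at that mean gives
\[
\big|\E_{P_c}F(q)-\E_{G[P_c]}F(q)\big|\le\irr_k(P_c)+\irr_k(G[P_c]).
\]
Let $S=\Sigma_c^{1/2}$, so that $\norm S_F\le1$. For a unit vector $w$, the function $\langle w,x\rangle$ equals $\tilde x^\top A\tilde x$ for a matrix $A$ of norm $1$. It is thus $f_M$ with $M=A\otimes I^{\otimes(t-1)}$, and so $\norm S^2\le v(P_c)$.

A unit quadratic evaluated at $\mu_c+Sg$ equals a constant plus $\langle b,Sg\rangle+g^\top SA'Sg$, where $\norm b\le2\sqrt2$ and $\norm{A'}\le1$. Since $\norm{SA'S}_F\le\norm S$, its centered version has sub-exponential norm at most $C\norm S$. A maximum of $k$ such variables has expectation at most $C\ell\norm S$, so $\irr_k(G[P_c])\le C\ell\sqrt{v(P_c)}$. By~\eqref{eq:good}, the expectations under $P$ and $P^\circ$ differ by at most $C\rho$.

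Finally, $|q_i(x)-q_i(x')|\le\norm{x-x'}\,\norm{\bar x+\bar x'}$, and both $P^\circ$ and $\widehat P$ have second moment at most $2$. By Cauchy--Schwarz, their expectations differ by at most $CW_2(P^\circ,\widehat P)\le C\zeta$.

(ii) For a $\nu$-admissible $G$, the function $\Lambda_G=-\log G$ is a constant plus $d/\nu$ times a unit quadratic. The Gaussian $\widehat G_c$ minimizes the expectation of $\Lambda_G$ under $\calN(\hat\mu_c,\hat\Sigma_c)$ among $\nu$-admissible $G$. Indeed, the best mean is $\hat\mu_c$. The remaining objective is convex in the inverse covariance and invariant under sign changes in an eigenbasis of $\hat\Sigma_c$, so it can be minimized one eigenvalue at a time.

Let $\delta_c$ be the trace distance between the matrices $\E\bar x\bar x^\top$ under $P_c$ and under $\calN(\hat\mu_c,\hat\Sigma_c)$. Lemma~\ref{lem:moments} gives $\sum_cp_c\delta_c\le3\zeta^2$. If $Q$ has components $G_1,\dots,G_k$, then
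\[
\E_{P_c}\Lambda_{\widehat G_c}\le\min_i\E_{P_c}\Lambda_{G_i}+\frac{2d}\nu\delta_c
\le\E_{P_c}\min_i\Lambda_{G_i}+\frac d\nu\big(\irr_k(P_c)+2\delta_c\big).
\]
Pointwise, $\min_i\Lambda_{G_i}\le-\log Q$, and $-\log\widehat P_\nu\le\log(2K)+\Lambda_{\widehat G_c}$ for every $c$. Averaging over $c$ and using~\eqref{eq:good} finishes the proof.
\end{proof}

\section{Lower Bounds}

Both lower bounds hold without privacy and with unlimited computation. They use the standard birthday argument.

\begin{lemma}\label{lem:birthday}
Suppose that an algorithm with $n$ samples returns a valid output with probability at least $2/3$, for every distribution on $\Ball$. Then for every $P_0$ on $\Ball$ there is a distribution $P_1$, supported on at most $10n^2$ points of the support of $P_0$, such that some output is valid for both.
\end{lemma}

\begin{proof}
Draw $10n^2$ points independently from $P_0$, let $P_1$ be uniform on them, and run the algorithm on $n$ samples from $P_1$. The output is valid for $P_1$ with probability at least $2/3$. With probability at least $0.95$, no index is sampled twice. Conditioned on that event, the samples are i.i.d.\ from $P_0$. So the output is valid for $P_0$ with probability more than $0.6$, and the two events intersect.
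\end{proof}

\begin{theorem}\label{thm:lower}
Fix $a\ge0$ and $\alpha>0$ with $a+2\alpha<\sqrt2$. Suppose that, for every $P$ on $\Ball$, an algorithm outputs with probability at least $2/3$ a distribution $\widehat P$ such that
\[
W_2(P,\widehat P)\le a\min\big\{W_2(P,\calN(0,I/d)),\ W_2(P,\calN(0,0))\big\}+\alpha .
\]
Then it uses $2^{\Omega(d)}$ samples.
\end{theorem}

Both benchmarks are single spherical Gaussians of spread at most $1$. They belong to the class in Theorem~\ref{thm:main} for every $k$ and every covariance model.

\begin{proof}
Let $P_0$ be uniform on the unit sphere, and let $P_1$ be given by Lemma~\ref{lem:birthday}, with support $x_1,\dots,x_N$. Couple $g\sim\calN(0,I/d)$ with $g/\norm g$. This gives
\[
W_2^2(P_0,\calN(0,I/d))\le\E(\norm g-1)^2\le\E(\norm g^2-1)^2=2/d .
\]
Also $W_2(P_1,\calN(0,0))=1$. The triangle inequality through the common valid output gives
\[
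W_2(P_0,P_1)\le a+2\alpha+a\sqrt{2/d}.
\]
On the other hand, for $X\sim P_0$ each $\langle X,x_j\rangle$ is sub-Gaussian with variance proxy $1/d$. Hence
\[
W_2^2(P_0,P_1)\ge2-2\,\E\max_j\langle X,x_j\rangle\ge2-2\sqrt{2\log(10n^2)/d}.
\]
Since $a+2\alpha<\sqrt2$, these bounds force $\log n=\Omega(d)$ as $d\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lower-down}
Let $d$ be sufficiently large, $\log^4d\le k\le d$ and $\alpha<1/4$. Any algorithm that satisfies Theorem~\ref{thm:down}(i) with probability at least $2/3$ for every $P$ on $\Ball$ uses $d^{\Omega(\log k)}$ samples.
\end{theorem}

\begin{proof}
Let $b=\lfloor\frac14\log_2k\rfloor$. A random $b$-subset of $[d]$ meets a fixed one in more than $b/2$ elements with probability at most $2^b(b/d)^{b/2}$. Greedy selection therefore gives $N\ge(d/4b)^{b/2}$ such subsets with pairwise intersections of size at most $b/2$. To each subset $J$, associate the unit vector $x_J=\mathbf 1_J/\sqrt b$.

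Let $q_i(x)=\sum_j\sigma_{ij}x_j^2$ with independent random signs $\sigma_{ij}$. These are unit quadratics. Fix $J\ne J'$. With probability at least $4^{-b}\ge k^{-1/2}$, the signs of $q_i$ are positive on $J\setminus J'$ and negative on $J'\setminus J$. In that case $q_i(x_J)-q_i(x_{J'})\ge1$. Since $d^{2b}e^{-\sqrt k}<1$, some choice of signs makes the $N$ vectors $q(x_J)$ pairwise at least $1$ apart in $\ell_\infty$. Every $\{0,1\}$-valued function on these vectors then extends to a $1$-Lipschitz $F$.

Let $P_0$ be uniform on the points $x_J$, and let $P_1$ be given by Lemma~\ref{lem:birthday}. If $10n^2\le N/2$, the indicator of the support of $P_1$ gives a loss whose expectations under $P_0$ and $P_1$ differ by at least $1/2$. No output is within $\alpha<1/4$ of both. Hence $10n^2>N/2$, and $n=d^{\Omega(\log k)}$.
\end{proof}

\end{document}
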